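# Limits of All-or-Nothing VM Migration in a Single Rack with Unrestricted Destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the constrained migration problem of Jain, Menache, Naor and Shepherd, hot servers send virtual machines (VMs) to cold servers through a capacitated tree. One hot server can be relieved at the price of a small additive overload, and they ask whether a constant fraction of many can be. We give a negative answer, even when the network is a single switch and every VM may move to every cold server. Let $n$ be the instance size with loads in unary. Assuming the Almost-Exponential Time Hypothesis, no polynomial-time algorithm has ratio $(\log n)^{1/2-\gamma}$ for any fixed $\gamma>0$, even if every constraint may be violated by the equivalent of $n^{1-\gamma}$ VMs. With $d$ resources per server the bound becomes $(\log n)^{d/2-\gamma}$. For one resource and one rack of hot servers in an arbitrary tree, the exponent $1/2$ is optimal. We give an $O(\sqrt{\log n/\log\log n})$-approximation that respects all links and overloads each cold server by at most the largest VM load. Unconditionally, every fixed level of the sum-of-squares hierarchy has an integrality gap of at least this order.

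## 1 Introduction

A migrating VM uses two things: bandwidth on each link that it crosses, and computing capacity on the server that receives it. Jain, Menache, Naor and Shepherd [12] introduced the *constrained migration problem* (CoMP) to study the two together. The goal is to relieve as many hot servers as possible, and a server counts only if its whole excess is removed. For one hot server, they find a relieving migration whenever one exists, at the price of overloading each cold server by the largest VM load $\ell_{\max}$. For many hot servers, they hope for a constant-factor approximation with a similarly small overload [12, Section 4]. Their system WAVE treats one rack of hot servers at a time, so the single-rack case is the basic one. We address two questions.

**Q1. Is the difficulty caused by bandwidth and load?** CoMP lets each VM list its permitted destinations. Such lists encode independent set directly, with a hot server for each vertex and a unit-capacity link to a cold server for each edge (compare [9]). This says nothing about the interaction of the two constraints, so we remove the lists. On a single rack, each constraint alone is then easy. If either the link capacities or the server capacities are infinite, we find a cheapest relieving set for each hot server and take the cheapest servers first. With overload $\ell_{\max}$, this matches the optimum.

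**Q2. If the combination is hard, what is the right ratio?**

Earlier work does not settle these questions. All-or-nothing packing of groups of items was studied by Adany et al. [1] and by Chen and Zhang [6]. The inapproximability of the general problem in [6] rests on the difficulty of packing one group exactly, which disappears with overload $\ell_{\max}$. The closest work is by Doron-Arad, Kulik and Manurangsi [8] on knapsack with $D$ dimensions. They prove $\Omega(\sqrt D)$-hardness under Gap-ETH, and give an $O(\sqrt D)$-approximation whose running time is exponential in $D^2$. There the dimensions are part of the input, whereas a VM has unit size and is described by a single number.

**Contributions.** Throughout, destinations are unrestricted, and $n$ is the number of nodes plus the total load of all VMs. Our complexity assumption is Almost-ETH, which says that 3SAT has no $2^{O(m^{1-\eta})}$-time algorithm for any $\eta>0$.

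1) *Hardness on a star* (Section 3): Under Almost-ETH, the ratio $(\log n)^{1/2-\gamma}$ cannot be achieved in polynomial time. This holds even if links may carry $n^{1-\gamma}$ extra VMs and all load constraints may be missed by $n^{1-\gamma}\ell_{\max}$. With $d$ resources, such as CPU and memory, the lower bound is $(\log n)^{d/2-\gamma}$.

2) *Integrality gaps* (Section 4): The multiserver LP of [12] has gap $\Omega(\log n)$, even if each hot server can be relieved by itself. After $\kappa$ rounds of sum-of-squares the gap is still $\Omega(\kappa^{-1}\sqrt{\log n/\log\log n})$. These bounds are unconditional and tolerate the same violations.

3) *Relieving a single rack* (Section 5): For one resource and one rack of hot servers in any tree, we give a deterministic $O(\sqrt{\log n/\log\log n})$-approximation. It relieves its servers completely, respects all links, and has overload $\ell_{\max}$.

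Thus, under Almost-ETH, the best polynomial-time ratio for a single rack with one resource and overload $\ell_{\max}$ is $(\log n)^{1/2-o(1)}$. Our lower bounds concern additive violations. They do not exclude a constant ratio when capacities may be exceeded by a constant factor.

**Techniques.** A cold server with link capacity $c$ and load capacity $L$ accepts at most $\min\{c,L/t\}$ VMs of load $t$. It is therefore used well only by VMs of load near $L/c$, and servers with very different ratios $L/c$ act as different resources. These resources leak into each other, and reducing the leak increases the instance size. We show that a polylogarithmic separation between scales is enough to compare two strings of polylogarithmic length, bit by bit. This leaves room for about $\log n/\log\log n$ scales, one for each pair among $\sqrt{\log n/\log\log n}$ groups of hot servers.

The algorithm turns a rack into a problem of packing concave functions under a concave function. A random subset of the optimum, of density about $\sqrt{\log\log n/\log n}$, leaves slack at every scale. This slack lets us recover an equally large solution from $O(\log n)$ guessed bits.

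Several ingredients are borrowed. Encoding a formula by assignments to subsets of its clauses follows [10, 5]. Giving each pair of groups its own dimension, and rounding both a demand and its complement, are ideas from [8]. Lemma 5 is a tree version of the classical majorization criterion [13]. Gaps are transferred through a reduction as in [17].

## 2 CoMP with Unrestricted Destinations

The network is a tree with node set $V$ and integer link capacities $c_e$. Its leaves are hot or cold servers. Each job (VM) $j$ sits on a hot server, has transfer size 1, and has an integer load $\ell_j\ge1$. A hot server $h$ has an integer excess $L_h\ge1$, and a cold server $k$ has an integer free capacity $L_k$. Every job may move to every cold server. We write $c_h$ and $c_k$ for the capacities of the links at these leaves.

An instance is *single-rack* if all hot servers are adjacent to one switch, called the root. A star is a special case. All migrations then cross a given link in the same direction, so the directed and undirected versions coincide.

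With $d$ resources, loads, excesses and free capacities are vectors, and load constraints apply to each coordinate. We take $d=1$ unless stated otherwise.

**Feasible Solutions.** A solution assigns some jobs to cold servers. It is *feasible* if each link $e$ carries at most $c_e$ jobs and each cold server $k$ receives load at most $L_k$. It *relieves* $h$ if it removes load at least $L_h$ from $h$. We write $\mathrm{opt}$ for the largest number of hot servers relieved by a feasible solution.

**Relaxed Solutions.** In a *$\Delta$-relaxed* solution, a link may carry $c_e+\Delta$ jobs and a cold server may receive load $L_k+\Delta\ell_{\max}$. A hot server then counts as relieved once it sheds load $L_h-\Delta\ell_{\max}$.

**Notation.** The size $n$ is $|V|$ plus the total load of all jobs in all resources. Logarithms are binary, and $[W]=\{1,\dots,W\}$.

*Almost-ETH* states that for no $\eta>0$ can the satisfiability of 3CNF formulas with $m$ clauses be decided in time $2^{O(m^{1-\eta})}$. It is often stated in terms of variables, as in [2], and the two forms are equivalent by quantitative sparsification [3]. We assume neither ETH nor Gap-ETH; see [14] for their current standing.

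## 3 Hardness on a Star

In this section $d\ge1$ is fixed, and superscripts index resources. Our instances are *evacuation instances*. This means that the tree is a star, $L_h$ is the total load of the jobs on $h$, and $c_h$ is the number of these jobs.

### 3.1 Blocked Sets of Hot Servers

For a vector $t$ of $d$ positive integers, define the *weight* of a job $j$ and the *room* of a cold server $k$ as

$$\min\{1,\ \ell_j^1/t^1,\dots,\ell_j^d/t^d\}\qquad\text{and}\qquad \min\{c_k,\ L_k^1/t^1,\dots,L_k^d/t^d\}.$$

In a feasible solution, the weight that a cold server receives is at most its room. Call a set of hot servers *blocked* if, for some $t$, the total weight of its jobs exceeds the total room by at least 1. Copying jobs makes this obstruction robust.

**Lemma 1.** *Let $0<\gamma<1$, take an evacuation instance of size $n_0$, and let $Q=n_0^{\lceil3/\gamma\rceil}$. Replace each job by $Q$ copies, and multiply all capacities and excesses by $Q$. The new instance has size $n\le Qn_0$, and none of its $n^{1-\gamma}$-relaxed solutions relieves every member of a set that is blocked in the original instance.*

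*Proof.* Let $\Delta=n^{1-\gamma}$, so that $\Delta<Qn_0/Q^{\gamma}\le Q/n_0^2$. In a $\Delta$-relaxed solution, a cold server receives weight at most $Q$ times its original room, plus $\Delta\ell_{\max}$. A relieved hot server retains weight at most $\Delta\ell_{\max}$. Relieving a blocked set would therefore give $Q\le|V|\Delta\ell_{\max}\le n_0^2\Delta<Q$. ∎

### 3.2 Converting a Formula into a Rack

Take a 3CNF formula with $m$ clauses, and sets of clauses $C_1,\dots,C_q$ with $q\ge2$, each of size at most $\mu$. Let $X_i$ be the set of variables of $C_i$. *Group* $i$ has one hot server $(i,\sigma)$ for each assignment $\sigma$ to $X_i$ that satisfies $C_i$.

Let $b\le6m$ be twice the number of variables. Associate the $b$ literals with the *positions* $z=2,4,\dots,2b$. Put

$$R=16q^2b^3,\qquad E=\lceil q^{2/d}\rceil .$$

Each pair $\pi=\{i,i'\}$ of groups is called a *band*. Give the bands distinct vectors $a(\pi)\in[E]^d$, and write $|a|$ for the sum of the coordinates. A band with vector $a$ has multiplicity $M_\pi$ and unit load vector $u_\pi$, given by

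$$M_\pi=R^{dE+1-|a|},\qquad u_\pi^s=R^{|a|+a_s}.$$

For $d=1$, each band has $R$ times fewer jobs than the previous one, and they are $R^2$ times heavier. In general $M_\pi u_\pi^s=R^{dE+1+a_s}$. If $\pi'\ne\pi$, then either $|a(\pi')|>|a(\pi)|$ or some coordinate of $a(\pi')$ is smaller than that of $a(\pi)$. Hence

$$M_{\pi'}\le M_\pi/R\qquad\text{or}\qquad M_{\pi'}u_{\pi'}^s\le M_\pi u_\pi^s/R\ \text{ for some }s.\tag{1}$$

Fix a band $\pi=\{i,i'\}$ with $i<i'$ and a position $z$. Write $M=M_\pi$ and $u=u_\pi$. We create three cold servers:

| Server | Link capacity | Load capacity |
|---|---|---|
| low | $M$ | $(z-1)Mu$ |
| middle | $2M$ | $2zMu$ |
| high | $M$ | $(z+1)Mu$ |

Each hot server of group $i$ or $i'$ gets a bundle of $2M$ jobs for $(\pi,z)$, of one of two kinds.

- A *tight* bundle has $2M$ jobs of load $zu$.
- A *split* bundle has $M$ jobs of load $(z-1)u$ and $M$ jobs of load $(z+1)u$.

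The bundle of $(i,\sigma)$ is tight if $\sigma$ makes the literal of $z$ true. The bundle of $(i',\sigma')$ is tight if $\sigma'$ makes that literal false. All other bundles are split, including those whose literal is unassigned. This defines an evacuation instance, of size $n_0$ with

$$\log n_0=O\big(\mu+q^{2/d}\log(qm)\big).\tag{2}$$

**The canonical solution.** Let $\tau$ be any assignment to all the variables. Evacuate $(i,\tau|_{X_i})$ for each $i$ for which this server exists, as follows. If $\tau$ makes the literal of $z$ true, send the bundle of group $i$ to the middle server. The bundle of group $i'$ is then split, and it goes to the low and high servers. If the literal is false, exchange the roles of $i$ and $i'$. Both kinds of bundle have total load $2zMu$, so this solution is feasible. If $\tau$ satisfies the formula, it relieves $q$ servers.

**Lemma 2.** *Two hot servers of different groups whose assignments disagree on a variable form a blocked set. So do any three hot servers of one group.*

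*Proof.* Fix a band $\pi$ and a position $z$, write $M=M_\pi$, and take $t=zu_\pi$. A job of load $z'u_\pi$ has weight $\min\{1,z'/z\}$. This is linear in $z'$ on each side of $z$, and positions are at least 2 apart. So at every position other than $z$, the tight and split bundles of $\pi$ have equal weight. At $z$, the split bundle is lighter by $M/z$.

Let $A\ge2M$ be the total weight of one tight bundle of $\pi$ at each position. A hot server of either group of $\pi$ has weight at least $A$ if its bundle at $z$ is tight, and at least $A-M/z$ otherwise. At each position, the room of the three cold servers equals the weight of one tight and one split bundle. The total room of band $\pi$ is thus $2A-M/z$.

Another band $\pi'$ has total link capacity $4bM_{\pi'}$, and total load capacity at most $8b^2M_{\pi'}u_{\pi'}$. By (1), its room is at most $8b^2M/R$. There are fewer than $q^2/2$ bands, so together they add at most $M/(4b)\le M/(2z)$. The total room is therefore at most $2A-M/(2z)$. Also $M/(2z)\ge1$, since $M\ge R$. Hence any set of weight at least $2A$ is blocked.

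Suppose $(i,\sigma)$ and $(i',\sigma')$ disagree, with $i<i'$. Some literal is true under $\sigma$ and false under $\sigma'$. At its position in band $\{i,i'\}$ both bundles are tight, so the two servers have weight at least $2A$. For three servers of one group, take any band containing that group and any position. Their weight is at least $3A-3M/z\ge2A$. ∎

### 3.3 Choosing the Sets of Clauses

We need small sets $C_i$, any few of which cover almost all clauses.

**Lemma 3.** *Fix $\delta>0$. Let $m$ be large, $m^{-1/4}\le\varepsilon\le1/2$ and $q\le m^d$. In polynomial time we can find $q$ sets of at most $16\varepsilon m$ clauses each, such that any $r=\lceil32/(\varepsilon\delta)\rceil$ of them miss fewer than $\delta m$ clauses.*

*Proof.* Take a prime $P$ with $m\le P^3\le8m$, and identify the clauses with distinct points of $\mathbb F_P^3$. Let $I\subseteq\mathbb F_P$ have size $\lceil\varepsilon P\rceil$, and put $\theta=|I|/P\in[\varepsilon,2\varepsilon]$. Choose distinct polynomials $g_1,\dots,g_q$ of degree below $3d$. Let $C_i$ consist of the clauses $(x,y,w)$ with $yg_i(x)+w\in I$. Then $|C_i|\le\theta P^3\le16\varepsilon m$.

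A random point of $\mathbb F_P^3$ satisfies each of these conditions with probability $\theta$. Two conditions are independent given $x$, unless the two polynomials agree at $x$. So both hold with probability at most $\theta^2+3d\theta/P$. By Chebyshev's inequality, the point fails $r$ given conditions with probability at most

$$\frac1{r\theta}+\frac{3d}{\theta P}\le\frac\delta{32}+3d\,m^{-1/12}.$$

Multiplying by $P^3\le8m$ gives the claim. ∎

Call a formula *$\delta$-unsatisfiable* if every assignment violates at least $\delta m$ clauses.

**Lemma 4.** *Fix $\delta>0$ and $0<\gamma<1$. Let $m$ be large, $m^{-1/4}\le\varepsilon\le1/2$ and $q=\lfloor(\varepsilon m/\log m)^{d/2}\rfloor$. In time $2^{O(\varepsilon m)}$, a formula with $m$ clauses can be mapped to an evacuation instance with $\log n=O(\varepsilon m)$ such that:*

*(i) if the formula is satisfiable, then $\mathrm{opt}\ge q$;*

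*(ii) if it is $\delta$-unsatisfiable, then every $n^{1-\gamma}$-relaxed solution relieves $O(1/\varepsilon)$ servers.*

*The hidden constants depend only on $d,\gamma,\delta$.*

*Proof.* Apply Section 3.2 to the sets of Lemma 3, and then apply Lemma 1. The size bound follows from (2), and the canonical solution gives (i).

By Lemmas 1 and 2, the servers relieved by a relaxed solution include at most two from each group, and those from different groups agree. If they met $r$ groups, one server from each would combine into an assignment violating fewer than $\delta m$ clauses. So in case (ii) there are fewer than $2r$ of them. ∎

We use Dinur's near-linear PCP theorem [7] in the following form. There are a constant $\delta>0$ and a polynomial-time map from 3CNF formulas with $m_0$ clauses to 3CNF formulas with $m=m_0(\log m_0)^{O(1)}$ clauses. The map preserves satisfiability and sends unsatisfiable formulas to $\delta$-unsatisfiable ones. Together with Lemma 4, this gives the main lower bound.

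**Theorem 1.** *Assume Almost-ETH, and fix $d\ge1$ and $0<\gamma<1/2$. Consider CoMP on a star with $d$ resources and unrestricted destinations. No algorithm running in time polynomial in $n$ always finds an $n^{1-\gamma}$-relaxed solution that relieves at least $\mathrm{opt}/(\log n)^{d/2-\gamma}$ hot servers.*

*Proof.* Apply the PCP theorem, and then Lemma 4 with $\varepsilon=m^{-\gamma/2}$. If the formula is satisfiable, such an algorithm relieves at least

$$\frac{q}{O\big((\varepsilon m)^{d/2-\gamma}\big)}=\Omega\!\left(\frac{(\varepsilon m)^\gamma}{(\log m)^{d/2}}\right)\ge m^{3\gamma/4-o(1)}$$

servers. Otherwise it relieves $O(m^{\gamma/2})$ servers. It therefore decides 3SAT in time $2^{O(m^{1-\gamma/2})}\le2^{O(m_0^{1-\gamma/4})}$. ∎

## 4 Integrality Gaps for the Multiserver LP

The multiserver LP of [12] has variables $x_{jk}\in[0,1]$ for migrations and $y_h\in[0,1]$ for relief. It maximizes $\sum_hy_h$ subject to the link constraints, the load constraints, and

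$$\sum_kx_{jk}\le1\ \ \text{for each }j,\qquad\sum_{j\text{ on }h}\ell_j\sum_kx_{jk}\ge y_hL_h\ \ \text{for each }h.$$

Its gap is trivially large if we keep hot servers that cannot be relieved at all. The following example, in the spirit of the staircase for unsplittable flow [4], shows that deleting them does not give a constant gap.

**Theorem 2.** *Fix $0<\gamma<1$. There are arbitrarily large star instances with unrestricted destinations in which each hot server can be relieved by itself and the LP has value $\Omega(\log n)$, but no $n^{1-\gamma}$-relaxed solution relieves two servers.*

*Proof.* For $i\in[E]$, let cold server $i$ have link capacity $M_i=2^{2E-i}$ and load capacity $4^iM_i$. For $t=4^i$, cold server $f$ has room $M_i2^{-|i-f|}$, which is an integer. Let $N_i<3M_i$ be the total room for this $t$. Hot server $i$ must evacuate $N_i$ jobs of load $4^i$.

It can do so alone, by filling the room of every cold server. Any other hot server $f$ has weight at least $M_f\min\{1,4^{f-i}\}\ge1$, so every pair is blocked. The LP can send one third of each job of hot server $i$ to cold server $i$, for a value of $E/3$. The size is $2^{O(E)}$, and Lemma 1 completes the proof. ∎

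**Sum-of-Squares.** Level $\kappa$ of the hierarchy optimizes over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2\kappa+1$ in the LP variables, regarded as Boolean. It requires $\tilde{\mathbb E}[1]=1$, $\tilde{\mathbb E}[f^2]\ge0$ and $\tilde{\mathbb E}[f^2g]\ge0$, for each $f$ of degree at most $\kappa$ and each LP constraint $g\ge0$.

We use the theorem of Grigoriev [11] and Schoenebeck [15]. For some constants $0<c,\delta<1$ and infinitely many $m$, there are a $\delta$-unsatisfiable 3CNF formula with $m$ clauses and a linear functional $\mathcal L$ on functions of degree at most $cm$ of the assignment, such that:

- $\mathcal L[1]=1$, and $\mathcal L[f^2]\ge0$ whenever $f$ has degree at most $cm/2$;
- $\mathcal L$ vanishes on the indicator of any partial assignment to at most $cm$ variables that falsifies a clause.

**Theorem 3.** *Fix $0<\gamma<1$. For every $\kappa\ge1$ there are arbitrarily large star instances with unrestricted destinations on which level $\kappa$ has value $\Omega(\sqrt{\log n/\log\log n})$, while every $n^{1-\gamma}$-relaxed solution relieves $O(\kappa)$ servers. The hidden constants depend only on $\gamma$.*

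*Proof.* Apply Lemma 4 to these formulas, with $d=1$ and $\varepsilon=c/(400\kappa)$. Part (ii) gives the bound $O(\kappa)$. Since $\log n=O(\varepsilon m)$ and $\varepsilon m\ge m^{3/4}$, we have $q=\Omega(\sqrt{\log n/\log\log n})$.

Substitute for each LP variable its value in the canonical solution of $\tau$, and let $\tilde{\mathbb E}$ be $\mathcal L$ applied after this substitution. Put $\mu=16\varepsilon m$. Each LP variable becomes a Boolean function of one set $X_i$ and one further variable, so it has degree at most $3\mu+1$.

Each constraint $g$ becomes a nonnegative function of $\tau$, because the canonical solution is always feasible. A constraint at a job or a hot server depends on one set $X_i$. A constraint at a cold server depends on two such sets and one further variable. Hence $g$ is the square of a function of degree at most $6\mu+1$. For large $m$ we have $2(\kappa+2)(3\mu+1)\le cm$, so $\tilde{\mathbb E}$ is feasible for level $\kappa$.

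Finally, the indicators of all assignments to $X_i$ sum to 1, and $\mathcal L$ vanishes on those that violate $C_i$. Each group thus contributes 1, and the value is $q$. ∎

## 5 Relieving a Single Rack

We now show that for $d=1$ the bounds of Theorems 1 and 3 have the right order, up to the $\gamma$ in the exponent of Theorem 1. The tree below the rack may be arbitrary. Put $W=\ell_{\max}$.

### 5.1 Converting Migration into Profile Packing

The *profile* of a multiset $J$ of jobs is

$$F_J(t)=\sum_{j\in J}\min\{\ell_j,t\},\qquad t\in[W].$$

It is nondecreasing, and $F_J(t)/t$ is nonincreasing. Delete the hot servers from the tree. For a node set $U$ containing the root, let $c(U)$ be the capacity of the links leaving $U$, and let $L(U)$ be the free capacity of the cold servers in $U$. Define

$$G(t)=\min_U\big(t\,c(U)+L(U)\big),$$

which is computed by a minimum cut.

**Lemma 5.** *All jobs of $J$ can be routed fractionally from the root, within the link and load capacities, if and only if $F_J\le G$ on $[W]$.*

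*Proof.* In any routing, at most $c(U)$ jobs end outside $U$, and load at most $L(U)$ ends inside $U$. This gives necessity.

Suppose there is no routing. By Farkas' lemma, there are link lengths $y_e\ge0$ and prices $b_k\ge0$ with

$$\sum_{j\in J}\varphi(\ell_j)>\sum_ec_ey_e+\sum_kL_kb_k,\qquad\varphi(\ell)=\min_k(a_k+b_k\ell),\tag{3}$$

where $a_k$ is the distance from the root to $k$. Reset $\varphi(0)=0$. Then $\varphi$ is concave and nondecreasing on $\{0,\dots,W\}$. So $\varphi(\ell)=\sum_{t\in[W]}\lambda_t\min\{\ell,t\}$ for some $\lambda_t\ge0$, and the left side of (3) is $\sum_t\lambda_tF_J(t)$.

Put $\alpha_t=\sum_{i\le t}i\lambda_i$, and let $U_x$ be the set of nodes at distance less than $x$ from the root. Then

$$\sum_t\lambda_tG(t)\le\sum_t\int_{\alpha_{t-1}}^{\alpha_t}\Big(c(U_x)+\frac{L(U_x)}t\Big)\,dx .$$

On the right, the coefficient of $c_e$ is at most $y_e$. The coefficient of $L_k$ is zero if $a_k\ge\alpha_W$. If instead $\alpha_{t-1}\le a_k<\alpha_t$, it equals

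$$\frac{\alpha_t-a_k}t+\sum_{i>t}\lambda_i=\frac{\varphi(t)-a_k}t\le b_k .$$

With (3), this gives $\sum_t\lambda_tF_J(t)>\sum_t\lambda_tG(t)$, so $F_J\le G$ fails. ∎

The rounding of [12, Section 3], which uses the buckets of Shmoys and Tardos [16], turns a fractional routing of all jobs from one source into an integral one. It respects all links and overloads each cold server by at most $\ell_{\max}$.

We are led to *profile packing*. The input is $G$ and a family of nonzero profiles $F_h$ whose sum is at most $n$ everywhere. A set $S$ is a *packing* if $\sum_{h\in S}F_h\le G$, and we want a largest packing.

### 5.2 Packing Profiles

Put $D=\lceil\log n\rceil$ and $p=\frac1{20}\sqrt{\log D/D}$.

**Lemma 6.** *If the largest packing has size $K$, then a packing of size $\Omega(pK)$ can be found deterministically in time polynomial in $n$.*

*Proof.* If $D$ is bounded or $pK<16$, a packing of size $\min\{K,1\}$ suffices. So assume that $D$ is large and $pK\ge16$. We try all values of each guessed quantity, test each resulting set, and keep the largest packing.

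Guess $K$, and let $O$ be a packing of size $K$. Define

$$B(t)=\sum_{h\in O}F_h(t)-\max_{h\in O}F_h(t)=\min_{h\in O}\sum_{g\in O\setminus\{h\}}F_g(t).$$

The second form shows that $B$ is nondecreasing and $B(t)/t$ is nonincreasing. Also $1\le B\le n$.

Split $[W]$ into at most $D$ *blocks* $[2^i,2^{i+1})\cap[W]$. On block $i$, let $\beta$ be the largest power of two that is at most $B(2^i)$. Then $\beta\le B<4\beta$. From one block to the next, $\beta$ stays the same or doubles. There are therefore $O(n\log n)$ possibilities for $\beta$, and we guess it.

Call $h$ *admissible* if $F_h+\beta\le G$, and discard all other $h$. Every member of $O$ is admissible. Treating the largest term separately gives

$$\sum_{h\in O}\min\{F_h(t),\beta(t)\}\le5\beta(t).\tag{4}$$

**Case 1: $K\ge D^{0.6}$.** Say that $h$ is *big* in a block if $F_h/\beta>1/8$ at the block's last point. If $h$ is not big in block $i$, let $a_i(h)$ be this ratio; otherwise let $a_i(h)=0$. By (4), at most 40 members of $O$ are big in each block, and $\sum_{h\in O}a_i(h)\le5$.

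We grow a set $S$ greedily, using the potential

$$\Phi=\sum_iD^{\,2\sum_{h\in S}a_i(h)}.$$

In each of $\lceil pK\rceil$ steps, we add an admissible $h\notin S$ that

- (a) is big in at most $160D/K$ blocks,
- (b) multiplies $\Phi$ by at most $1+160D^{1/4}/K$, and
- (c) is not big in any block in which a member of $S$ is big.

Some member of $O$ always qualifies. At most $K/4$ members violate (a). Since $D^{2a}-1\le8aD^{1/4}$ for $0\le a\le1/8$, the increases of $\Phi$ over all $h\in O$ sum to at most $40D^{1/4}\Phi$. So at most $K/4$ members violate (b). At most $|S|(1+6400D/K)\le pK+6400pD<K/2$ members lie in $S$ or violate (c).

At the end, $\Phi\le D\exp(320pD^{1/4})\le D^2$, so $\sum_{h\in S}a_i(h)\le1$ for every $i$. In each block, $S$ has at most one big member, and the others sum to at most $\beta$. By admissibility, $S$ is a packing.

**Case 2: $K<D^{0.6}$.** Put $\rho=\lfloor D^{1/20}\rfloor$ and $\eta=1/\lceil D^{1/5}\rceil$. Cut each interval $[2^i,2^{i+1})$ into $1/\eta$ equal parts, and call their nonempty intersections with $[W]$ *cells*. For a cell $C$, let $t_C$ be its last point and let $\omega_C=\eta\beta(t_C)$. Say that $h$ is *visible* in $C$ if $F_h(t_C)>\omega_C$.

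*A subset with slack.* We claim that some $S\subseteq O$ has the following properties:

- (i) $pK/2\le|S|\le2pK$;
- (ii) there are at most $D^{0.91}$ pairs $(h,C)$ with $h\in S$ visible in $C$;
- (iii) $\sum_{h\in S}F_h\le G-\beta/(4\rho)$.

Put each member of $O$ in $S$ independently with probability $p$. By Chebyshev's inequality, (i) fails with probability at most $1/4$. By (4), at most $5/\eta$ members of $O$ are visible in a cell, and there are at most $D/\eta$ cells. The expected number of pairs in (ii) is thus at most $5pD/\eta^2=O(D^{0.9}\sqrt{\log D})$. So (ii) fails with probability at most $1/4$.

For (iii), let $v\le W$ be a power of $\rho$, including $v=1$. Sort $O$ by decreasing $F_h(v)$, and deal its members alternately into two parts. Each part has total at least $B(v)/2$. If $\sum_{h\in O\setminus S}F_h(v)<B(v)/4$, then $S$ contains more than half of the total of each part. By Markov's inequality and independence, this has probability at most $(2p)^2$.

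There are at most $21D/\log D$ choices of $v$, so the probability that this happens for some $v$ is at most $0.21$. If it happens for none, then for $v\le t<\rho v$,

$$\sum_{h\in O\setminus S}F_h(t)\ge\frac{B(v)}4\ge\frac{B(t)}{4\rho}\ge\frac{\beta(t)}{4\rho}.$$

This gives (iii). The three failure probabilities sum to less than 1, which proves the claim.

*Signatures.* Let $r_C(h)=\min_{t\in C}(G(t)-F_h(t))$. The *signature* of an admissible $h$ lists, for each cell $C$ in which $h$ is visible, the triple

$$\Big(C,\ \ \min\{\lceil F_h(t_C)/\omega_C\rceil,\,5/\eta\},\ \ \min\{\lfloor r_C(h)/\omega_C\rfloor,\,5/\eta\}\Big).$$

There are $D^{O(1)}$ possible triples. By (i) and (ii), $S$ has at most $D^{0.11}$ members, and their signatures contain at most $D^{0.91}$ triples in all. We can therefore guess all these signatures with $O(D^{0.91}\log D)=o(\log n)$ bits. For each $h\in S$, choose an admissible $h'$ with the same signature, keeping the choices distinct. It remains to show that any such choice is a packing.

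Fix a cell $C$, and write $\omega=\omega_C$ and $\beta=\beta(t_C)$. Let $h_0\in S$ maximize $F_h(t_C)$, and put $Y=\sum_{h\in S\setminus\{h_0\}}F_h(t_C)$. Since $S\subseteq O$, we have $Y\le B(t_C)<4\beta$. So for $h\ne h_0$ the second entry of the triple is not truncated. Whether or not $h$ is visible, it follows that $F_{h'}(t_C)\le F_h(t_C)+\omega$. Hence, for all $t\in C$,

$$\sum_{h\in S\setminus\{h_0\}}F_{h'}(t)\le Y+|S|\omega.\tag{5}$$

For $t\in C$ we also have $F_h(t)\ge(1-\eta)F_h(t_C)$. Together with (iii), this gives

$$r_C(h_0)\ge Y-4\omega+\frac{\omega}{4\rho\eta}\ge Y+(|S|+1)\omega,$$

because $1/(\rho\eta)\ge D^{0.15}$ and $|S|\le D^{0.11}$.

If $h_0$ is visible in $C$, the third entry gives $r_C(h_0')\ge\min\{r_C(h_0)-\omega,\,5\beta\}$. If it is not, then $F_{h_0'}\le\omega$ on $C$, and so $r_C(h_0')\ge r_C(h_0)-\omega$. Since $Y+|S|\omega\le5\beta$, both cases give $r_C(h_0')\ge Y+|S|\omega$. By (5), the chosen profiles fit under $G$ on $C$. ∎

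### 5.3 Choosing the Jobs to Migrate

A hot server may have exponentially many relieving sets. Two candidates are enough.

- $A_h$ consists of the lightest job on $h$ of load at least $L_h$.
- $B_h$ is formed from the jobs of load less than $L_h$, taken heaviest first until their total reaches $L_h$.

We discard a candidate that does not exist or has more than $c_h$ jobs. Let $\delta_h<L_h$ be the amount by which the load of $B_h$ exceeds $L_h$. Let $\tilde B_h$ be $B_h$ with the load of its last job reduced by $\delta_h$.

**Lemma 7.** *If a set $J$ of at most $c_h$ jobs relieves $h$, then $A_h$ is a candidate with $F_{A_h}\le F_J$, or $B_h$ is a candidate with $F_{\tilde B_h}\le F_J$.*

*Proof.* The first alternative holds if $J$ contains a job of load at least $L_h$. Otherwise $B_h$ exists and $|B_h|\le|J|$. Fix $t$, and let $i$ be the number of jobs of $J$ that are heavier than $t$. Let $T_i$ be the total load of the $i$ heaviest jobs on $h$ among those of load less than $L_h$. Then

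$$F_J(t)\ge it+\max\{0,L_h-T_i\}\ge F_{\tilde B_h}(t).$$

For the second inequality, bound each of the first $i$ jobs of $\tilde B_h$ by $t$, and each remaining job by its load. ∎

The three lemmas now yield the algorithm.

**Theorem 4.** *For single-rack CoMP with one resource and unrestricted destinations, a deterministic algorithm running in time polynomial in $n$ completely relieves $\Omega(\mathrm{opt}\cdot\sqrt{\log\log n/\log n})$ hot servers. It respects every link capacity and overloads each cold server by at most $\ell_{\max}$.*

*Proof.* Form two instances of profile packing, one from the $F_{A_h}$ and one from the $F_{\tilde B_h}$. By Lemmas 5 and 7, one of them has a packing of size at least $\mathrm{opt}/2$. Run Lemma 6 on both, and let $S$ be the larger result. Then $|S|=\Omega(p\cdot\mathrm{opt})$.

If $|S|\le1$, it is enough to relieve one server when $\mathrm{opt}\ge1$. We do so by running the single-server algorithm [12, Theorem 1] on each hot server in turn.

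If $|S|\ge2$ and $S$ comes from the first instance, we route its candidates by Lemma 5 and round.

Otherwise, list $S$ as $h_1,h_2,\dots$ in nonincreasing order of $\delta_h$, and keep the servers in even positions. The total load of $\tilde B_{h_{2i-1}}$ is $L_{h_{2i-1}}>\delta_{h_{2i-1}}\ge\delta_{h_{2i}}$. Hence

$$F_{B_{h_{2i}}}(t)\le F_{\tilde B_{h_{2i}}}(t)+\min\{\delta_{h_{2i}},t\}\le F_{\tilde B_{h_{2i}}}(t)+F_{\tilde B_{h_{2i-1}}}(t).$$

So the true profiles of the $\lfloor|S|/2\rfloor$ kept servers fit under $G$. We route their candidates by Lemma 5 and round. ∎

**Quasi-Polynomial Time.** In time $n^{O(\log n)}$ the ratio in Theorem 4 improves to a constant. If $K\le4D$, we find a largest packing by enumeration. Otherwise, we maximize $\sum_hy_h$ over $y\in[0,1]^{\mathcal K_{hot}}$ subject to $\sum_hy_hF_h(2^i)\le G(2^i)/2$ for each block $i$, where $\mathcal K_{hot}$ indexes the given profiles. The optimum is at least $K/2$, and a basic solution has at most $D$ fractional entries. Its entries equal to 1 form a packing of size at least $K/4$. Therefore, for $d=1$, Theorem 1 cannot be turned into an NP-hardness result unless NP has quasi-polynomial-time algorithms.

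Theorem 1 applies to every class of trees that contains the stars, but Theorem 4 uses a single rack and a single resource. We do not know whether its ratio is attainable with hot servers in many racks, or whether the exponent $d/2$ is optimal for $d\ge2$.
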